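# Barycentric Localization with Frozen Distance Errors: A Universal Error Law for a Class of Random Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** DILAND removes the steady-state error of barycentric localization by refining its distance estimates forever. We determine this error in large planar networks when the estimates are frozen instead. We place one node at random in each unit cell, assume that the triangulation links do not cross, and put the anchors along the boundary of a smooth region of width $L$. Each sensor computes convex weights from its own noisy measurements.

If the mean weight error is below a threshold that does not depend on $L$, every sensor is located to within $o(L)$, in probability. If the noise is also nondegenerate, the mean square error has an explicit asymptotic form that depends on neither the noise level nor the triangulation rule. At the center of a disc of radius $L$ it is $(1+o(1))L^2/\log L$.

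The underlying theorem concerns symmetric, finite-range, non-crossing planar random environments of any disorder strength. Among them, homogenization is an open property, and under nondegeneracy it forces this exact law.

## I. Introduction

In the DILOC algorithm [1], each sensor repeatedly replaces its location estimate by a convex combination of the estimates of three surrounding nodes. The weights are barycentric coordinates computed from local distances. With exact distances, the estimates converge to the exact locations.

With noisy distances they converge to the wrong locations. Khan, Kar and Moura [2] avoid this with DILAND, which keeps averaging new measurements. They also consider the cheaper option of measuring during a training phase and then fixing the weights, and they observe that it leaves a residual error. Their analysis is for a fixed network and does not give the size of that error. The same issue arises whenever a ranging error persists in time.

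We ask what a small frozen error at every sensor does to a large network. First-order perturbation theory predicts a position error proportional to the width $L$. We show that, for the networks of Section II, this prediction eventually fails. The relative error tends to zero at the rate $1/\sqrt{\log L}$, and its leading constant does not depend on the noise level.

The limit of the iteration is the mean exit position of a random walk in a random environment. Two features make this walk hard to analyze. The plane is the critical dimension for random drifts. The disorder is also strong even without noise: the graph is random and directed, and its weights may be arbitrarily close to zero. Results on small perturbations of simple random walk therefore do not apply.

Section II gives the setting and prior work. Section III states and discusses the results, and Section IV concludes. The proofs are in the appendices.

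## II. Prior Work

### A. Barycentric localization

Nodes are labeled by $x\in\mathbb Z^2$, and $X^*(x)$ is the true location of node $x$. The algorithm does not use the labels.

**Structural assumptions.**

- **(A1)** $X^*(x)$ lies in the unit square centered at $x$. The offsets $X^*(x)-x$ are i.i.d., with a density invariant under a quarter turn.
- **(A2)** Each node has a triangulation set $\Theta_x$ of three nodes whose triangle contains $X^*(x)$ in its interior. It is chosen by a possibly randomized rule that uses only the nodes with labels within distance $r_0$ of $x$, and that respects translations and quarter turns. Distinct links $[X^*(x),X^*(y)]$, $y\in\Theta_x$, meet only at a common node.
- **(A3)** $\Omega$ is a bounded domain with smooth boundary. The nodes with labels in $L\Omega$ are sensors. The other nodes in their triangulation sets are anchors.

For example, (A2) holds if each node picks a surrounding triple of its Delaunay neighbors uniformly at random. Such a triple exists almost surely (a.s.), and Delaunay links have length at most $2\sqrt2$. There are of order $L^2$ sensors and $O(L)$ anchors.

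Given positive weights $P(x,y)$, $y\in\Theta_x$, that sum to one, the sensors iterate
$$X_{n+1}(x)=\sum_{y\in\Theta_x}P(x,y)X_n(y),$$
while the anchors keep their true locations. Let $Y_n$ be the Markov chain with kernel $P$, and let $\tau$ be its exit time from $L\Omega$. Every node has a neighbor to its right, so $\tau$ is finite and the iteration converges to
$$\widehat X(x)=E_x\,X^*(Y_\tau). \tag{1}$$
For the exact barycentric coordinates $P^*$ we have $\widehat X=X^*$ [1].

Later work removed the convex hull requirement [3]. Error bounds in terms of network size are known for other estimators, including optimal linear estimation from relative positions [4] and semidefinite relaxation [5].

### B. Random walks in random environments

For weak isotropic disorder in dimension at least three, diffusive behavior was proved by Bricmont and Kupiainen [6], and for diffusions by Sznitman and Zeitouni [7]. Bolthausen and Zeitouni [8] and Baur and Bolthausen [9] treated exit laws in the same dimensions. In the plane, Derrida and Luck [10] and Fisher [11] predicted by formal expansions that weak disorder decays logarithmically with scale. Balanced walks on $\mathbb Z^d$ were treated by Lawler [12], Guo and Zeitouni [13], and Berger and Deuschel [14].

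We use several ideas from this literature:

- renormalization of the kernel [6] and its control in Hölder norms [7];
- separate treatment of a single bad region [8];
- the fourth-order calculation of [10], [11];
- the discrete maximum principle [12], [15], with a percolation bound on degenerate sites [13];
- Harnack inequalities from planar crossings, as in [16];
- regularity by descent through scales [17], and variance lower bounds from disjoint regions [18].

## III. Localization with Frozen Distance Errors

### A. Models for distance measurements

- **(B1)** Sensor $x$ uses positive weights $P(x,\cdot)$ on $\Theta_x$ that sum to one. They are a fixed function of its local geometry and of a noise variable $n_x$. The $n_x$ are i.i.d. and independent of the deployment, and the whole model is invariant in law under a quarter turn. The noise level is
$$\sigma=\mathbb E\sum_y|P(0,y)-P^*(0,y)|. \tag{2}$$
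- **(B2)** Given the deployment and the triangulation sets, the law of the weight vector is a.s. not concentrated on a line.

For instance, let each sensor compute the three sub-triangle areas from its own distance estimates and divide them by their sum. If some computed area is not a positive real number, it uses equal weights.

If the estimates are consistent, as assumed in [2], then $\sigma\to0$ as the training time grows, by bounded convergence. Condition (B2) holds if the estimates have a density that is positive near the true distances. We need neither unbiased measurements nor moment conditions.

### B. Main results

Let $G_\Omega$ be the Dirichlet Green function of $-\frac12\Delta$ in $\Omega$, and put $\Sigma_\Omega(x)=\int_\Omega G_\Omega(x,y)^2\,dy$.

**Theorem 1.** *Assume (A1)–(A3). There is $\sigma_0>0$, depending only on the deployment law and the triangulation rule, such that (B1) with $\sigma\le\sigma_0$ implies*
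$$L^{-1}\max_{x\in L\Omega}|\widehat X(x)-X^*(x)|\to0\quad\text{in probability as }L\to\infty .$$
*If (B2) also holds, then*
$$\max_{x\in L\Omega}\Big|\frac{\log L}{L^2}\,\mathbb E|\widehat X(x)-X^*(x)|^2-2\pi\Sigma_\Omega(x/L)\Big|\to0. \tag{3}$$

For the unit disc, $G_\Omega(0,y)=\pi^{-1}\log(1/|y|)$, so $2\pi\Sigma_\Omega(0)=1$.

Theorem 1 follows from two results. The first concerns a wider class of walks. Let $(\omega_x)$ and $(n_x)$ be independent families of i.i.d. *marks*. An environment is *admissible* if it has the following properties.

1. The marks $\omega_y$, $|y-x|\le r_0$, determine a point $X^*(x)$ within distance $1$ of $x$ and a set $\Theta_x$ of other labels within distance $r_0$. Together with $n_x$, they determine a probability $P(x,\cdot)$ with support $\Theta_x$.
2. These rules commute with translations, and the law of $(X^*,P)$ is invariant under a quarter turn.
3. Almost surely, links do not cross and the walk leaves every finite set.

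It is *nondegenerate* if, a.s. given $\omega$, the variable $Ph(0)$ has positive variance for every $h$ that is not constant on $\Theta_0$.

It *homogenizes* if, for the unit disc $\Omega$ and every harmonic polynomial $U$ of degree at most two,
$$\max_{x\in L\Omega}|E_xU(Y_\tau/L)-U(x/L)|\to0\quad\text{in probability}. \tag{4}$$
This qualitative property implies convergence to Brownian motion up to a time change (see Lemma 7).

**Theorem 2.** *Let $P^*$ be any admissible environment that homogenizes. There is $\sigma_0>0$ such that every admissible $P$, with the same marks and the same $r_0$ and with $\sigma\le\sigma_0$ in (2), also homogenizes. For such $P$, define $\widehat X$ by (1). Then either (3) holds, or the mean square error is $O(L^{2-\theta})$ for an absolute constant $\theta>0$. If $P$ is nondegenerate, then (3) holds.*

**Theorem 3.** *Under (A1) and (A2), the exact barycentric environment homogenizes.*

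### C. Discussion

A training phase of fixed, sufficient length gives vanishing relative error in arbitrarily large networks. Under (B2), a longer fixed training phase does not improve the leading term. Freezing the weights thus costs an error of order $L/\sqrt{\log L}$, which the continued measurements of DILAND remove. The law (3) describes this iteration and is not a lower bound for other estimators.

Theorem 2 allows $P=P^*$ and has no weak-disorder hypothesis. Its class includes all elliptic i.i.d. nearest-neighbor environments on $\mathbb Z^2$ with quarter-turn symmetry. It does not decide whether all of them homogenize. It shows that those that do form an open set, and that the nondegenerate ones among them obey (3).

The threshold $\sigma_0$ is not explicit, and we expect the limit (3) to be approached very slowly when $\sigma$ is small. We do not treat crossing links, unbounded links such as those of a Poisson deployment, or networks with only three anchors.

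## IV. Conclusions

For the random planar networks considered here, small frozen ranging errors do not distort the large-scale map computed by barycentric localization. For nondegenerate noise, the remaining mean square error is $(2\pi\Sigma_\Omega+o(1))L^2/\log L$. The same law holds for every nondegenerate admissible environment that homogenizes, however strong its disorder.

## Appendix A: Regular Kernels

Appendices A–D show that a suitable coarse description of the walk at one scale determines its behavior at all larger scales. Appendix E supplies that first scale and completes the proofs.

**Constants.** An absolute constant $\beta\in(0,1/4]$ is fixed in Lemma 7. Put $\theta=\beta/100$, $q=200/\theta^2$ and $J=\lceil20/\beta\rceil$. We next choose $\eta>0$ small, and finally take $\varepsilon$ small. Set
$$K=\varepsilon^{-\eta},\qquad\lambda=K^{-2},\qquad R=\log^2(1/\varepsilon).$$
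We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le R^CY$ with $C$ independent of $\varepsilon$. Exponents in powers such as $K^C$ do not depend on $\eta$, so we may assume that each such power is $o(\varepsilon^{-1/10})$. A quantity is *negligible* if it is $O(\varepsilon^n)$ for every $n$. The norm $\|\cdot\|_q$ refers to the environment, and $B(x,r)$ is a Euclidean ball.

**Kernels.** Let $T$ be a stochastic kernel constructed from $P$ in a way that commutes with translations and quarter turns. Put $p=\mathbb ET$ and $b=T-p$. Then $p$ is a symmetric convolution kernel with covariance $\ell^2I$. Unless stated otherwise, lengths are measured in units of $\ell$, and $\int dx$ over the lattice means $\ell^{-2}\sum_x$.

The drift $d$ and its strength $g$ are defined by
$$d(x)=\sum_yb(x,y)y,\qquad\langle F,F'\rangle=\int\mathbb E[F(0)\cdot F'(x)]\,dx,\qquad g=\tfrac12\langle d,d\rangle\ge0 .$$
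By symmetry, $\int\mathbb E[d(0)d(x)^{\mathsf T}]\,dx=gI$.

Let $[f]_B$ be the $\beta$-Hölder seminorm on $B$, and $[f]$ the global one. Put
$$[f]_x=\max_{0<|x'-x|\le1}\frac{|f(x)-f(x')|}{|x-x'|^\beta},\qquad|f|_x=|f(x)|+[f]_x,$$
$$Z(x)=\sup_{[f]\le1}|bf|_x,\qquad S(x)=\sup_{|f|\le1}[Tf]_x,\qquad W=Z+(S-R)_+ .$$
Write $Z^*(x)=\max_{B(x,1)}Z$ and $z=\|\max_{B(0,1)}W\|_q$.

We call $T$ *$\varepsilon$-regular* if $\ell\ge1$ and the following hold.

- **(R1)** $T(x,\cdot)$ is determined by the marks in $B(x,R)$. It is the law of the $P$-walk from $x$ at a randomized stopping time, up to which the walk stays in $B(x,R)$.
- **(R2)** $1-\hat p(\xi)\ge R^{-3}$ for all $\xi\in\mathbb B=[-\pi\ell,\pi\ell]^2$ with $|\xi|\ge1/R$.
- **(R3)** $g\le\varepsilon^2$ and $z\le K\varepsilon$.

Hölder functions extend with the same seminorm. Hence, for a regular kernel,
$$|bf|_x\le Z(x)[f]_{B(x,R+1)},\qquad[f]_B\le\max_{x\in B}[f]_x+\operatorname{osc}_Bf,\qquad[pf]_x\le2R\operatorname{osc}_{B(x,R+1)}f .$$
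In particular $|d|_x\lesssim Z(x)$.

To control third moments, let $\kappa=\sup|\mathbb E\Phi(b,b,b)|$. The supremum runs over points $x_1,x_2,x_3$ and trilinear forms $\Phi$, defined on kernels of range $R$ with zero row sums, such that $|\Phi(b_1,b_2,b_3)|\le\prod_iZ^*_{b_i}(x_i)$. Clearly $\kappa\le z^3$.

Let $\varphi(x)$ be the multiple of $(1-|x|)_+$ with integral one, and put $b_a=\varphi(\cdot-a)b$. Then $b=\int b_a\,da$.

**Moment inequalities.** Independent centered variables $V_i$ in a Hilbert space satisfy $\|\sum V_i\|_q\le C(\sum\|V_i\|_q^2)^{1/2}$ [19]. Real ones also satisfy Rosenthal's inequality [20]:
$$\Big\|\sum V_i\Big\|_q\le C\Big(\sum\|V_i\|_2^2\Big)^{1/2}+C\Big(\sum\|V_i\|_q^q\Big)^{1/q}.$$
Suppose $V(y)$ is centered, Hilbert-valued and determined by the marks in $B(y,s)$, with $s\ge1$. Splitting the plane into four classes of squares of side $3s$ gives
$$\Big\|\int V(y)\,dy\Big\|_q\le Cs\Big(\int\|V(y)\|_q^2\,dy\Big)^{1/2}. \tag{5}$$

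**Resolvents.** For $K^{-100}\le\nu\le\lambda$, put $\mu=1-\nu$, $G^T=(1-\mu T)^{-1}$, $G=G^p$ and $\mathcal R_\nu(T)=\nu TG^T$. Thus $\mathcal R_\nu(T)$ runs $T$ for a geometric number of steps with mean $1/\nu$. We have
$$\mathcal R_\nu\circ\mathcal R_{\nu'}=\mathcal R_{\nu\nu'},\qquad G^T=G+\mu G^TbG,\qquad\mathcal R_\nu(T)-\mathcal R_\nu(p)=\nu G^TbG. \tag{6}$$
Write $G=G^{\rm l}+\Gamma*$, where $G^{\rm l}=\sum_{n<J}\mu^np^n$ and $\hat\Gamma=(\mu\hat p)^J/(1-\mu\hat p)$. Fourier inversion over $\mathbb B$ extends $\Gamma$ to a smooth even function on $\mathbb R^2$.

**Lemma 1.** *Let $T$ be $\varepsilon$-regular.*

(a) *$\nu G(0,\{|y|>r\})\le Ce^{-cr\sqrt\nu}$.*

(b) *$\|\Gamma\|_{L^2}\lesssim\nu^{-1/2}$, $\|\nabla^j\Gamma\|_{L^2}\lesssim1$ for $1\le j\le6$, and $|\Gamma|+|\nabla\Gamma|\lesssim1$.*

(c) *For $\nu=\lambda$ and $|f|\le1$, the function $F=\lambda Gf$ satisfies*
$$|F(x)-F(x')|\le\frac{R|x-x'|}{100K}+\tilde O(1/K),\qquad[F]_x\lesssim\lambda[f]_x+1/K .$$

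*Proof.* For $|v|R\le1$ we have $\sum_yp(0,y)e^{v\cdot y}\le1+|v|^2$. Taking $|v|^2=\nu/2$ gives (a).

For each $t$ there are two lattice vectors $w_1,w_2$ along the axes, of length at most $C/t$, such that
$$\max_i|e^{i\xi\cdot w_i}-1|\ge c\qquad(\xi\in\mathbb B,\ t\le|\xi|\le2t). \tag{7}$$
Applying the bound on $[pf]_x$ to plane waves gives, without using (R2),
$$|\hat p(\xi)|\le CR(1+|\xi|)^{-\beta}. \tag{8}$$
For $|\xi|\le1/R$ we have $1-\mu\hat p\ge\nu+|\xi|^2/5$. With (R2), this gives $|\hat\Gamma|\lesssim(\nu+|\xi|^2)^{-1}(1+|\xi|)^{-18}$, and (b) follows.

In the first bound of (c) we may assume $|x-x'|\le K$. The term $G^{\rm l}$ and the points farther than $CK\log K$ from $x$ contribute $O(\lambda)$. By Cauchy–Schwarz, the rest is at most $C\lambda K\log K$ times
$$\|\Gamma(x-\cdot)-\Gamma(x'-\cdot)\|_{L^2}\le C|x-x'|\sqrt{\log K}+\tilde O(1).$$
Here the frequencies were split at $1/R$. Since $\log^{3/2}K=o(R)$, the first bound follows. The second follows from $F=\lambda f+\mu pF$. ∎

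## Appendix B: One Change of Scale

Let $T$ be $\varepsilon$-regular. In this appendix $\nu=\lambda$, $\delta_1=K^{-1/10}$ and $\delta=K^{-5}$.

Call $y$ *exposed* if $W>\delta_1$ somewhere in $B(y,R)$. For exposed $y$, let $H(y,\cdot)$ be the exit law of the $P$-walk from $B(y,50R)$. Otherwise let it be the point mass at $y$. The kernel $Q=TH$ has range at most $52R$. The factor $H$ moves the walk out of traps.

Define $T'(x,\cdot)$ as follows. Sample $a$ with density $\varphi(a-x)$. Run the $Q$-chain from $x$ for a geometric number of steps with mean $K^2$, stopping early if it leaves $B(a,RK/8)$. Both the range and the dependence range of $T'$ are at most $RK/7$. Primes denote quantities attached to $T'$.

**Proposition 1.** *We have $\ell'/\ell=K(1+O(K^C\varepsilon))$ and*
$$\mathbb E\max_{|x|\le3K}\|T'(x,\cdot)-\mathcal R_\lambda(T)(x,\cdot)\|_{\rm TV}\le\varepsilon^{100}. \tag{9}$$
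*If $K^{-\theta}\varepsilon\le\varepsilon'\le2\varepsilon$ and $g'\le\varepsilon'^2$, then $T'$ is $\varepsilon'$-regular and*
$$\kappa'\le K^{-1/5}\kappa+K^{17}\varepsilon^4. \tag{10}$$

Let $\chi$ be a cutoff that equals $1$ on $B(0,RK/4)$, vanishes outside $B(0,RK/2)$ and has Lipschitz constant at most $1/K$. Let $\mathcal F$ be the set of functions supported in $B(0,RK)$ with $|f|\le1$ and $[f]\le K^{-\beta}$. For an operator $A$, put
$$N(A)=\sup_{f\in\mathcal F}\Big(\max_{B(0,3K)}|Af|+K^\beta[Af]_{B(0,3K)}\Big).$$
Decompose
$$T'=p_*+\mathcal Lb+\mathcal M,\qquad p_*=\mathcal R_\lambda(p),\qquad\mathcal Lb=\lambda G\chi bG .$$
Let $\zeta$ be the maximum of $W$ on $B(0,RK)$, attained at $x_0$. Let $\zeta_2$ be its maximum on $B(0,RK)\setminus B(x_0,10R)$. Covering by unit balls and using independence gives
$$\|\zeta\|_q\lesssim K^{2/q}z,\qquad\|\zeta\zeta_2\|_q\lesssim K^{4/q}z^2. \tag{11}$$

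For $f\in\mathcal F$, the function $h=\chi b_a\lambda Gf$ is supported in $B(a,1)$. Lemma 1(c) gives $|h|_x\lesssim Z^*(a)/K$, and Lemma 1(b) gives the same bound for $Gh$. Therefore
$$N(\mathcal Lb_a)\lesssim K^{\beta-1}Z^*(a),\qquad N(\mathcal Lb)\lesssim K^{\beta-1}(\zeta+K^2\zeta_2). \tag{12}$$
The first bound holds for any kernel $b$ of range $R$ with zero row sums.

**Lemma 2.** *$\|N(\mathcal Lb)\|_q\lesssim K^{1/2}\sqrt g+K^{-3\theta}z$.*

*Proof.* Let $f\in\mathcal F$ and $F=\lambda\Gamma*f$. Then
$$\mathcal Lbf=\lambda G(\chi bG^{\rm l}f)+G^{\rm l}(\chi bF)+V_f,\qquad V_f=\Gamma*(\chi bF).$$
By Lemma 1(c), the first two terms contribute $\tilde O(K^{-\beta}\zeta)$ to $N$. By (11), it remains to treat $V_f$.

Use the Hilbert norm $\|f\|_{\mathcal H}^2=\int_{\mathbb B}(1+K|\xi|)^\beta|\hat f|^2$. By (7), $\int_{|\xi|\ge t}|\hat f|^2\lesssim K^2(Kt)^{-2\beta}$, so $\|f\|_{\mathcal H}\lesssim K$. Cauchy–Schwarz in frequency gives, everywhere,
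$$|\nabla F|\lesssim\lambda\|f\|_{\mathcal H},\qquad|\nabla^2F|\lesssim\lambda K^{-\beta/2}\|f\|_{\mathcal H}. \tag{13}$$
Apply (5) in the dual space $\mathcal H^*$. At each point, $\|\sup_f|\nabla^jV_f|\|_q\lesssim z/K$ for $1\le j\le3$. Sobolev's inequality on unit balls and a union bound give
$$\Big\|\sup_f\sup_{B(0,4K)}K|\nabla V_f|\Big\|_q\lesssim K^{2/q}z. \tag{14}$$

We need a better bound for $V_f$ itself. Let $s=K^{\beta/4}$, and let $\bar d(y)$ be the average of $d$ over the square of side $s$ centered at $y$. We claim that
$$s\|\bar d(y)\|_q\lesssim\sqrt g+s^{-1/4}z. \tag{15}$$
Cut the square into blocks of side $\sqrt s$ separated by corridors of width $3R$. The part outside the blocks has area $\tilde O(s^{3/2})$. By (5), it contributes $\tilde O(s^{3/4}z)$ to $\int d$. There are at most $s$ blocks, and their integrals are independent. Each has variance $\tilde O(gs+z^2\sqrt s)$ and $L^q$ norm $\tilde O(z\sqrt s)$. Rosenthal's inequality proves (15).

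Fix $x$, and let $\Psi(y)$ be the functional $f\mapsto\Gamma(x-y)\chi(y)\nabla F(y)$. By (13) and Lemma 1(b),
$$\|\Psi\|_{L^2}\lesssim\lambda K,\qquad\|\Psi(\cdot+w)-\Psi\|_{L^2}\lesssim|w|\lambda K^{1-\beta/2}.$$
In $V_f(x)$, first replace $bF$ by $d\cdot\nabla F$. By Taylor's formula, (13) and (5), this costs $\tilde O(K^{-\beta/2}z)$. Next replace $d$ by $\bar d$ in $\int\Psi\cdot d$. Moving the average onto $\Psi$ shows that this costs $\tilde O(sK^{-\beta/2}z)$. Now (5) and (15) give
$$\|\sup_f|V_f(x)|\|_q\lesssim\sqrt g+K^{-\beta/16}z .$$
By (14), taking the supremum over $x\in B(0,3K)$ costs a further factor $K^{2/q}$. Finally use
$$K^\beta[V]\le2t^{-\beta}\sup|V|+t^{1-\beta}K\sup|\nabla V|,\qquad t=K^{-\beta/16}.$$
The result is $\tilde O\big(K^{2/q}(K^{\beta/64}\sqrt g+K^{-3\beta/64}z)\big)$, which suffices. ∎

**Lemma 3.** *Let $S^\sharp=\sup_{|f|\le1}K^\beta[T'f]_{B(0,3K)}$. Up to negligible additive terms,*
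$$N(\mathcal M)+(S^\sharp-R/4)_+\lesssim K^{-1/2}\zeta+K^{11}\zeta\zeta_2,\qquad N(\mathcal M)\lesssim K^{11}\zeta^2 .$$

*Proof.* The first move of $T'$ is a $T$-step. Hence $|T'f|_x\lesssim1+\zeta$ for $|f|\le1$ and $|x|\le3K$, and likewise for $p_*$. With (12), this proves the lemma when $\zeta_2>\delta$.

Assume from now on that $\zeta_2\le\delta$. Put
$$B_0=B(x_0,12R),\qquad\tilde Q=p+\chi(Q-p),\qquad U=\mathcal R_\lambda(\tilde Q)f,\qquad|f|\le1 .$$
On $\operatorname{supp}\chi\setminus B_0$ we have $Q=T$ and $W\le\delta$.

*Step 1: early stopping is negligible.* Let $|v|^2=\lambda/4$. Outside $B_0$ we have $\tilde Qe^{v\cdot y}\le(1+\lambda/2)e^{v\cdot y}$. So the probability that the chain moves a distance $RK/20$ before its geometric time, without visiting $B_0$, is at most $Ce^{-cR}$.

For starting points and centers $a$ in $B(0,4K)$, early stopping requires such a move, either before the first visit to $B_0$ or after the last one. Summing over the time at which the move starts costs a factor $K^2$. Early stopping therefore has negligible probability.

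Until it occurs, the $Q$- and $\tilde Q$-chains agree. Separating the first step shows that, on $B(0,3K)$, $|T'f-U|_x$ is at most $1+\zeta$ times a negligible quantity. We may thus work with $U$.

*Step 2: there are few visits to $B_0$.* Let
$$V(y)=(1+|y-x_0|^2/R^4)^{1/20},\qquad s^2=R^4+|y-x_0|^2 .$$
Then $\Delta V\ge V/(100s^2)$, so Taylor's formula gives $pV-V\ge cV/s^2$. Also $|bV|\lesssim ZV/s$.

It follows that $TV-V\ge cV/s^2$ at the points of $\operatorname{supp}\chi$ where $W\le\delta_1$. Indeed, $s\lesssim1$ in $B_0$, while $s\lesssim K$ and $Z\le\delta$ outside $B_0$.

The exposed points reachable from $\operatorname{supp}\chi$ lie in $B(x_0,11R)$. The kernel $H$ sends them beyond distance $39R$ from $x_0$, so it increases $V$. If $W(y)>\delta_1$, every point reached by $T$ from $y$ is exposed, and so $QV-V\ge cR^{-2}$ at $y$.

Hence $\tilde QV-V\ge cR^{-4}1_{B_0}$ everywhere. Optional stopping on leaving $B(0,RK/8)$, together with Step 1, gives
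$$G^{\tilde Q}(x,B_0)\lesssim K^{1/10}\qquad(|x|\le4K).$$

*Step 3: a uniform bound.* Put $F=\lambda Gf$ and $h=U-p_*f$. By (6), $h=G^{\tilde Q}\chi(Q-p)F$.

Suppose that $[f]_x\lesssim1$ outside $B(x_0,10R)$. By Lemma 1(c), $\chi(Q-p)F$ is $\tilde O(1/K)$ on $B_0$ and $\tilde O(\zeta_2/K)$ elsewhere. Therefore
$$\max_{B(0,4K)}|h|\lesssim K^{-9/10}m+K\zeta_2 \tag{16}$$
with $m=1$. For $f\in\mathcal F$ we may take $m=\min(1,\zeta/\delta_1)$, because $\chi Q=\chi T$ when $\zeta\le\delta_1$.

*Step 4: the remainder.* Let $f\in\mathcal F$. On $B(0,4K)$ we have $h=(Q-p)F+\mu Qh$. Since $S\le R+\zeta$, (16) gives
$$|h|_x\lesssim(1+\zeta)(K^{-9/10}m+K\zeta_2)\lesssim K^{-4/5}\zeta+K(1+\zeta)\zeta_2$$
on $B(0,3K)$. Multiplying by $K^\beta$ and using (12) proves both bounds on $N(\mathcal M)$ when $\zeta>\delta$.

When $\zeta\le\delta$, (6) gives $h-\mathcal Lbf=\mu G^{\tilde Q}\chi b(\mathcal Lbf)$. Here $\sup_x|\mathcal Lbf|_x\lesssim K\zeta$. The operator $G^{\tilde Q}=1+\mu\tilde QG^{\tilde Q}$ multiplies this norm by $\tilde O(K^2)$. So $N(\mathcal M)\lesssim K^4\zeta^2\le\zeta/K$.

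*Step 5: smoothing.* For general $|f|\le1$, put $f_1=\tilde Qf$. Then $U=\lambda f_1+\mu\mathcal R_\lambda(\tilde Q)f_1$, and Step 3 applies to $f_1$. Thus $U=\lambda Gf_1+\tilde O(K^{-9/10})$ on $B(0,4K)$. Lemma 1(c) gives
$$|U(x)-U(x')|\le\frac{R|x-x'|}{100K}+\tilde O(K^{-9/10}).$$
The identity $U=Q(\lambda f+\mu U)$ then gives $[U]_x\lesssim(1+\zeta)K^{-9/10}$. Use the first estimate for $|x-x'|>1$ and the second otherwise. We obtain $S^\sharp\le R/4+\tilde O(K^{-1/2}\zeta)$. ∎

*Proof of Proposition 1.* If $\zeta\le\delta$, Step 1 shows that the distance in (9) is negligible. Also $\mathbb P(\zeta>\delta)\lesssim K^2(z/\delta)^q$. This proves (9).

Lemmas 2 and 3, with (11), give
$$\|N(T'-p_*)\|_q+\|(S^\sharp-R/4)_+\|_q\lesssim K^{1-3\theta}\varepsilon. \tag{17}$$
The kernel $p_*$ has covariance $K^2I$. Testing (17) on $\chi|y|^2$ gives the formula for $\ell'$.

Testing it on cut-off plane waves gives, in the new units, $\hat p'(\xi)=(1+|\xi|^2/2)^{-1}+\tilde O(1/K)$ for $|\xi|\le R^{3/\beta}$.

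For an operator $A$, define
$$(\Pi A)f(x)=1_{\{|x|\le3K\}}\,A\big(\chi(f-f(0))\big)(x).$$
In the new units, $\Pi A$ has range at most $R'$ and zero row sums, and $Z^*_{\Pi A}(0)\lesssim N(A)$. The kernels $\Pi b'$ and $b'$ have the same rows on $B(0,3K)$. Centering at most doubles the bound (17). Hence
$$z'\le K^{1-\theta}\varepsilon\le\varepsilon'^{\,1-\eta},$$
which gives (R3). The estimate of $\hat p'$, together with (8) for larger $\xi$, gives (R2). Property (R1) holds by construction.

For (10), write $b'=\mathcal Lb+\mathcal M-\mathbb E\mathcal M$ around each of the three points $x_i$, and apply the corresponding $\Pi$. Since $\|N(\mathcal M)\|_3\lesssim K^{14}\varepsilon^2$, the terms containing $\mathcal M$ contribute $\tilde O(K^{16}\varepsilon^4)$.

In the remaining term, expand each $b$ as $\int b_a\,da$. The expectation vanishes unless the three centers are within $6R$ of one another. These triples have volume $\tilde O(K^2)$. By (12), their contribution is $\tilde O(K^{2+3(\beta-1)}\kappa)=\tilde O(K^{-1/4}\kappa)$. ∎

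## Appendix C: Evolution of the Drift Strength

For a regular $T$ and $K^{-100}\le\nu\le\lambda$, put $\bar G=\mu G$ and define
$$d_1=d,\qquad d_{i+1}=b\bar Gd_i,\qquad m=b(|\cdot|^2),\qquad v=\tfrac12\mathbb E(b\bar Gm)(0),$$
$$\mathcal G(\nu)=g+\langle d_1,d_2\rangle+\tfrac12\langle d_2,d_2\rangle+\langle d_1,d_3\rangle-2gv .$$
Each $d_i$ is stationary, and has mean zero by the rotational symmetry.

**Lemma 4.** *Let $\hat T$ be a kernel with the same symmetries, whose range and dependence range are $\tilde O(\nu^{-1/2})$. Suppose that $\mathbb E\|\hat T(0,\cdot)-\mathcal R_\nu(T)(0,\cdot)\|_{\rm TV}\le\varepsilon^{50}$. Then*
$$g(\hat T)=\mathcal G(\nu)+O(\nu^{-C}\varepsilon^5)=g+O(\nu^{-C}\varepsilon^3).$$

*Proof.* By (6), the drift of $\mathcal R_\nu(T)$ is
$$G^Td=G(d_1+d_2+d_3)+G^Td_4 .$$
Hölder's inequality bounds the local maxima of $|d_i|_x$ in $L^2$ by $\nu^{-C}\varepsilon^i$. Also $|G^TF(0)|\le\sum_n\mu^n\max_{B(0,nR)}|F|$.

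Displacement moments of fixed order are at most $\nu^{-C}$ under both kernels. The total variation hypothesis therefore shows that the drift $\hat d$ of $\hat T$ equals $G(d_1+d_2+d_3)$ up to $O(\nu^{-C}\varepsilon^4)$ in $L^2$.

The covariance of $\hat d$ vanishes beyond distance $1/\nu$. By Lemma 1(a), the integrated covariances of the $Gd_i$ beyond that distance are negligible. Since $G$ is a convolution of mass $1/\nu$,
$$\tfrac12\nu^2\langle\hat d,\hat d\rangle=\mathcal G(\nu)+2gv+O(\nu^{-C}\varepsilon^5).$$

Similarly, the second moment of $\mathcal R_\nu(T)(0,\cdot)$ is $2/\nu+G^Tm(0)$. We have $\mathbb Em=0$. Moving the origin adds a multiple of $d$ to $m$, so $\mathbb E(b\bar Gm)(x)=2v$ for every $x$. Expanding $G^T$ shows that $\hat T$ has mean per-coordinate second moment $\nu^{-1}(1+v+O(\nu^{-C}\varepsilon^3))$.

Dividing $\frac12\langle\hat d,\hat d\rangle$ by the square of this quantity gives $g(\hat T)$. ∎

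**Lemma 5.** *$\nu\,\mathcal G'(\nu)=g^2/(2\pi)+\tilde O(\nu^{1/2}\kappa+\nu^{1/10}z^4)$.*

*Proof.* A dot denotes $\nu\partial_\nu$. Absorb the factor $\mu$ into $\Gamma$ and put $\gamma=\nabla\Gamma$. Define
$$e(y)=\sup_{B(y,20R)}|\nabla^2\Gamma|+1_{\{|y|\le(J+20)R\}},\qquad e_1(y)=\sup_{B(y,20R)}|\nabla^2\dot\Gamma|+\nu1_{\{|y|\le(J+20)R\}} .$$
The multiplier of $\dot\Gamma$ is $\tilde O\big(\nu(\nu+|\xi|^2)^{-2}(1+|\xi|)^{-14}\big)$. Plancherel's theorem and Sobolev's inequality give
$$\|\gamma\|_{L^2}+\|\dot\gamma\|_{L^2}\lesssim1,\qquad\|e_1\|_{L^2}+\sup(|\dot\gamma|+e_1)\lesssim\sqrt\nu .$$

Since $|\nabla\hat p|\le C\min(|\xi|,1)$, the multipliers of $\nabla^j\Gamma$, $2\le j\le4$, have $H^1(\mathbb B)$ norm $\tilde O(1)$. Their extensions by zero have $H^{1/4}(\mathbb R^2)$ norm $\tilde O(1)$. Hence $\|(1+|y|)^{1/4}e\|_{L^2}\lesssim1$. Splitting at $|y|=\nu^{-2/5}$ gives
$$\int\big(|\dot\gamma|e+e_1e+e_1|\gamma|\big)\lesssim\nu^{1/10}. \tag{18}$$

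Let $h$ be supported in $B(a',1)$, with $\sup_x|h|_x\le1$. For $y$ within $10R$ of $a-a'$, Taylor's formula gives
$$\Big[x\mapsto\bar Gh(x)-\Big(\int h\Big)\gamma(y)\cdot x\Big]_{B(a,2R)}\lesssim e(y). \tag{19}$$
The dotted version holds with $e_1$ in place of $e$.

Convolution with $\varphi$ does not change $\langle\cdot,\cdot\rangle$. We may therefore expand every factor $b$ in $\mathcal G$ as $\int b_a\,da$, and integrate the outermost factor over its support. Write $D(a)=(\varphi*d)(a)$. By (19), the leading parts of the integrands for $d_2$ and $d_3$ are
$$\big(D(a)\cdot\gamma(a-a')\big)D(a'),\qquad\big(D(a)\cdot\gamma(a-a')\big)\big(D(a')\cdot\gamma(a'-a'')\big)D(a''). \tag{20}$$

*Local terms.* The cubic term vanishes unless its three centers are within $6R$ of one another. By (19), its derivative is $\tilde O(\sqrt\nu\,\kappa)$. In the same way, $\dot v\lesssim\sqrt\nu\,z^2$.

Write each fourth moment as the sum of three pairings and a fourth cumulant. The cumulant vanishes unless all four centers are within $9R$ of one another. Its derivative contributes $\tilde O(\sqrt\nu\,z^4)$.

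*Vanishing pairings.* A pairing that joins the two factors of a copy of $d_2$ gives $\mathbb Ed_2=0$. This occurs once in $\langle d_2,d_2\rangle$ and once in $\langle d_1,d_3\rangle$.

In $\langle d_1,d_3\rangle$, pairing $d_1$ with the innermost $d$ and integrating gives a constant function. The operator $b\bar G$ annihilates it. These rearrangements are valid because $\bar G$ is summable.

*Remaining pairings.* Three pairings remain. Each has two pairs of nearby centers, joined by two factors $\bar G$. By (18) and (19), we may replace them by (20), and identify the two centers of each pair in the arguments of $\gamma$. The error in the derivative is $\tilde O(\nu^{1/10}z^4)$.

Let $\mathcal I=\int|\gamma|^2$. Recall that $\gamma$ is odd and that $\int\mathbb E[D(0)D(x)^{\mathsf T}]\,dx=gI$. The three pairings have the following values.

- In $\langle d_2,d_2\rangle$, pairing outer with outer and inner with inner gives $2g^2\mathcal I$.
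- In $\langle d_2,d_2\rangle$, the crossed pairing gives $-g^2\mathcal I$.
- In $\langle d_1,d_3\rangle$, pairing $d_1$ with the middle factor gives $-g^2\mathcal I$.

Their total contribution to $\mathcal G$ is $-g^2\mathcal I/2$. Finally, expanding $\hat p$ at the origin gives
$$\dot{\mathcal I}=-\frac{2\nu}{(2\pi)^2}\int_{\mathbb R^2}\frac{|\xi|^2\,d\xi}{(\nu+|\xi|^2/2)^3}+\tilde O(\sqrt\nu)=-\frac1\pi+\tilde O(\sqrt\nu).\qquad∎$$

**Proposition 2.** *Let $T_0$ be $\varepsilon_0$-regular, with $\varepsilon_0$ small. Define*
$$T_{k+1}=T_k',\qquad\varepsilon_{k+1}=\max\big(\sqrt{g_{k+1}},\,K_k^{-\theta}\varepsilon_k\big).$$
*Then every $T_k$ is $\varepsilon_k$-regular, and $\varepsilon_k$ eventually decreases to zero. One of two alternatives holds:*

(I) *$\varepsilon_k^2=g_k$ for all large $k$, and $g_k\log\ell_k\to\pi$;*

(II) *$\varepsilon_k\asymp\ell_k^{-\theta}$.*

*Proof.* By (9) and Lemma 4, $|g_{k+1}-g_k|\le K_k^C\varepsilon_k^3$. So $\varepsilon_{k+1}\le(1+\sqrt{\varepsilon_k})\varepsilon_k$, and Proposition 1 applies as long as $\varepsilon_k$ stays small. If the second entry always attains the maximum, we obtain (II).

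Otherwise $\varepsilon_k^2=g_k$ at some level, and the same estimate shows that this equality persists. After $\lceil10/\eta\rceil$ further steps, (10) gives $\kappa_k\le K_k^{18}\varepsilon_k^4$. This bound also persists.

For $j=30,31$, put $\nu_j=\lambda_k\cdots\lambda_{k+j-1}\asymp K_k^{-2j}$. By the composition rule in (6), $T_{k+j}$ is obtained from $\mathcal R_{\nu_j}(T_k)$ by making $j$ replacements of the form (9). Couple the chains step by step. Each replacement then costs at most $\nu_j^{-C}\varepsilon_k^{100}$ in expected total variation. So Lemma 4 applies to $T_{k+j}$.

Integrating Lemma 5 between $\nu_{31}$ and $\nu_{30}$ gives
$$g_{k+31}-g_{k+30}=-\frac{g_k^2}\pi\big(1+O(1/K_k)\big)\log K_{k+30}.$$
Thus $\varepsilon_k$ can increase only during a bounded number of steps, and it stays below $2\varepsilon_0$. Afterwards,
$$\frac1{g_{k+1}}-\frac1{g_k}=\frac{1+O(1/K_k)}\pi\log\frac{\ell_{k+1}}{\ell_k}.$$
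Hence $g_k\to0$, and summation gives (I). ∎

## Appendix D: The Error in a Bounded Domain

Keep the setting of Proposition 2, and let $L$ be large. Let $j_0$ be the largest $j$ with $\ell_j\le\varepsilon_j^2L$. In this appendix, $\varepsilon$, $K$ and $R$ refer to level $j_0$. Then $\varepsilon^{-2}\le L/\ell_{j_0}\le\varepsilon^{-3}$.

Only boundedly many levels $j\ge j_0$ have $\ell_j\le L$. They satisfy
$$K\le K_j\le K^2,\qquad R_j\le2R,\qquad z_j\le K\varepsilon .$$
Let $\mathcal A$ be the event that $W_j\le\varepsilon^{1/2}$ throughout $L\Omega$ at all these levels. A union bound gives $\mathbb P(\mathcal A^c)\le\varepsilon^{q/4}$.

**Lemma 6.** (a) *For a harmonic polynomial $U$ of degree at most two, the error $e(x)=E_xU(Y_\tau/L)-U(x/L)$ satisfies $\max|e|\le\varepsilon^{2/5}$ on $\mathcal A$.*

(b) *Let $u(x)=E_xY_\tau-x$, and let $k$ be the last level with $L/\ell_k\ge K^{40}$. Uniformly in $x\in L\Omega$,*
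$$\mathbb E|u(x)|^2=L^2\big(2g_k\Sigma_\Omega(x/L)+O(\varepsilon^2/K)\big).$$

*Proof.* (a) Use the original lattice units, and set $e=0$ outside $L\Omega$. Let $\Phi$ solve $-\frac12\Delta\Phi=1$ in $\Omega$ with zero boundary values, and extend it smoothly. By Hopf's lemma, $\Phi$ is comparable to the distance to the boundary, and $\Phi+|\nabla\Phi|^2\ge c$. Put
$$r(x)=L\Phi(x/L)+R^3\ell_{j_0},\qquad V=(r/L)^{1/2}.$$
At $x$, use the last level $j$ with $R^3\ell_j\le r(x)$. Then $r/\ell_j\lesssim K^2$.

Taylor's formula gives $(1-p_j)V\ge c(\ell_j/r)^2V$. Also $|b_jV|\lesssim Z_j(\ell_j/r)V$. So on $\mathcal A$,
$$(1-T_j)V\ge c(\ell_j/r)^2V .$$

If $B(x,R_j\ell_j)\subset L\Omega$, then (R1) and the identity $p_jU(\cdot/L)=U(\cdot/L)$ give
$$|e(x)|\le T_j|e|(x)+\tilde O(Z_j\ell_j/L).$$
Otherwise $j=j_0$ and $r\lesssim\ell_{j_0}$. Stopping also at $\tau$ then gives the same inequality with $Z_j$ replaced by $1$.

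Evaluate these inequalities at a maximizer of $|e|/V$. On $\mathcal A$ we obtain
$$|e|\lesssim\Xi V,\qquad\Xi=\varepsilon+K^3\max_j\Big((\ell_j/L)^{1/2}\max_{L\Omega}Z_j\Big). \tag{21}$$
This proves (a). A union bound also gives $\|\Xi\|_q\lesssim K^4\varepsilon$.

(b) Work with $T=T_k$ in its own units. The domain becomes $A\Omega$, with $K^{40}\le A\le2K^{42}$. Call the points within $3R$ of its boundary the *layer*, and the others the *interior*.

In the interior, $(1-T)u=d$. On $\mathcal A$, (21) gives $|u|\lesssim A^{1/2}\Xi$ in the layer. Moreover $(1-T)A^2\Phi(\cdot/A)\ge\frac12$ in the interior. So on $\mathcal A$ every function $w$ satisfies
$$\max_{A\Omega}|w|\le\max_{\rm layer}|w|+CA^2\max_{\rm interior}|(1-T)w|. \tag{22}$$

Put $s=A^{9/10}$, $\nu=s^{-2}$, $w_1=Gd$ and $f=\nu\Gamma*d$. Let $w_2$ solve $-\frac12\Delta w_2=f$ in $A\Omega$ with zero boundary values. Write $\bar z=A^{2/q}K\varepsilon$.

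The following bounds hold in $L^q$ for suprema over the domain. By (5), Lemma 1 and Sobolev's inequality,
$$|w_1|_x\lesssim s\bar z,\qquad|f|\lesssim\bar z/s,\qquad|\nabla f|+|\nabla^2f|\lesssim\nu\bar z .$$
The gradient estimate and the $C^{3,1/4}$ Schauder estimate on $\Omega$ then give
$$|\nabla w_2|\lesssim A^{1/10}\bar z,\qquad|\nabla^3w_2|\lesssim A^{1/4}\nu\bar z .$$
Now $(1-p)w_1=d-\nu pGd=d-f+\tilde O(\nu\bar z)$. In the interior, $(1-p)w_2=f+\tilde O(A^{1/4}\nu\bar z)$. On $\mathcal A$, $b(w_1+w_2)\lesssim\varepsilon^{1/2}s\bar z$.

Apply (22) to $u-w_1-w_2$. On $\mathcal A^c$, use $|u|\le CA$ and Hölder's inequality. The result is
$$\|u(x)-w_2(x)\|_2\lesssim A^{1/2}K^4\varepsilon+\big(s+A^{9/4}\nu+A^2\varepsilon^{1/2}s\big)\bar z\lesssim AK^{-2}\varepsilon .$$

It remains to compute the variance of $w_2(x)$. Let $\psi=G_{A\Omega}(x,\cdot)$, extended by zero, and let $\mathcal S(\xi)=\int\mathbb E[d(0)\cdot d(y)]e^{i\xi\cdot y}\,dy$. Then
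$$\mathbb E|w_2(x)|^2=(2\pi)^{-2}\int_{\mathbb B}|\hat\psi|^2|\nu\hat\Gamma|^2\mathcal S .$$
On all of $\mathbb R^2$ we have $1_{\mathbb B}|\nu\hat\Gamma|^2\mathcal S=2g+\tilde O\big(z^2(\nu+s|\xi|)\big)$.

The functions $G_\Omega(x,\cdot)$ are uniformly bounded in $W_0^{1,4/3}(\Omega)\subset H^{1/2}(\mathbb R^2)$. By scaling, $\int|\xi||\hat\psi|^2\le CA$. Therefore
$$\mathbb E|w_2(x)|^2=2gA^2\Sigma_\Omega(x/A)+\tilde O(z^2sA).$$
The last term is $\tilde O(A^2K^{-2}\varepsilon^2)$, which proves (b). ∎

In both alternatives, $P$ therefore homogenizes. Since $\widehat X-X^*=u+O(1)$, alternative (I) gives (3). In alternative (II) we have $\varepsilon\le L^{-0.9\theta}$, and so
$$\mathbb E|u(x)|^2\le L^{2-\theta},\qquad\mathbb P\big(\max|u|>L^{1-\theta/4}\big)\le L^{-\theta q/5}. \tag{23}$$

## Appendix E: Proofs of the Theorems

Lengths are now in the original lattice units.

### 1. The first scale

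Call the annulus $\{s<|y-x|<3s\}$ *good* if the following holds from every point within $r_0$ of its middle circle. With probability at least $c_1$, the walk completes a closed circuit around $B(x,1.1s)$ before leaving the annulus. Here $c_1$ is a small absolute constant.

**Lemma 7.** *Let $P^*$ be admissible and homogenize. Then an annulus is good with probability tending to one as $s\to\infty$. Moreover, for every small $\varepsilon$ there is $\sigma_0>0$ such that each $P$ as in Theorem 2 has an $\varepsilon$-regular kernel.*

*Proof.* *Brownian limit.* Fix $M$ and $t>0$. Apply (4) and optional stopping on finitely many discs of radius $3tr$. Uniformly in $x\in B(0,Mr)$, the displacement on leaving $B(x,tr)$ has mean $o(r)$ and second-moment matrix $\frac12(tr)^2I+o(r^2)$, in probability.

Let $t\to0$ slowly. The martingale functional central limit theorem shows that the rescaled walk converges to Brownian motion, up to a time change. The convergence is in probability and uniform over starting points in $B(0,Mr)$.

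With positive probability, Brownian motion closely follows a fixed curve that winds around the annulus and crosses itself transversally. Since links do not cross, a walk that follows this curve contains a closed circuit. This fixes $c_1$ and proves the first assertion.

*Hölder regularity.* Let $h\ge0$ be harmonic for the walk on $B(x,8s)$, and let $y,y'\in B(x,s)$. There is a directed path from $y$ out of $B(x,3s)$ along which $h\ge h(y)$. Otherwise the maximizers of $h$ among the points so reachable would form a finite set that the walk cannot leave.

Every circuit meets this path. If the annulus is good, optional stopping therefore gives $h(y')\ge c_1h(y)$. Consequently, every harmonic $h$ satisfies
$$\operatorname{osc}_{B(x,s)}h\le(1-c_1)\operatorname{osc}_{B(x,8s)}h .$$
Define $\alpha\in(0,1)$ by $8^{-\alpha}=(1-c_1)^{1/2}$, and set $\beta=\min(\alpha/2,1/4)$.

Consider concentric annuli of scales $8^{-i}r\ge s_0$, $1\le i\le n$. For large $s_0$ they are independent, and each fails to be good with probability at most a number $\delta_0$ that is as small as we wish. Take a net of spacing $8^{-n}r/2$ in $B(0,Mr)$. The probability that some net point has fewer than $n/2$ good annuli is at most $C\,128^n\delta_0^{n/2}$.

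Choose $\delta_0$ small and sum over $n$. We obtain a random constant $\Lambda$, bounded in $L^{2q}$ uniformly in $r$, with the following property. If $|h|\le1$ is harmonic on $B(a,8r)\subset B(0,Mr)$, then
$$|h(y)-h(y')|\le\Lambda(|y-y'|/r)^\alpha\qquad(y,y'\in B(a,4r)). \tag{24}$$

*The kernel.* Let $T_0(x,\cdot)$ be the exit law from $B(a,8r)$, averaged over $a$ with weights proportional to $(1-|a-x|/r)_+$. Then $\ell\asymp r$ and (R1) holds. Let $r\to\infty$ with $\varepsilon$ fixed.

The rescaled kernel has a deterministic Brownian limit. So $bf\to0$ in probability, locally uniformly and uniformly over $[f]\le1$. Interpolation with (24) gives $\|Z^*(0)\|_q\to0$. In particular $g\to0$.

Next, write the function $h$ in (24) as its average at the exit from $B(a,3r)$. By (24) and the Brownian limit, $h$ is within $o(1)$ on $B(a,2r)$ of a bounded classical harmonic function. Use this for pairs at distance at least $tr$, and use (24) for closer pairs. Letting $t\to0$ shows that $\max_{B(0,\ell)}(S-C)_+\to0$ in $L^q$, for an absolute $C$. Thus $z\to0$.

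The limiting law of $p$ has a density. Convergence of characteristic functions, together with (8), gives (R2) with room to spare. Hence $T_0$ is $\varepsilon$-regular for large $r$. The same estimates hold with the unit balls enlarged by a fixed factor.

Fix such an $r$. The exit laws depend continuously on finitely many transition probabilities, and the seminorms involved are bounded. So regularity persists for $P$ when $\sigma$ is small enough. ∎

### 2. Nondegenerate noise excludes alternative (II)

**Lemma 8.** *If $P$ is nondegenerate, then alternative (I) holds in Proposition 2.*

*Proof.* Assume (II). Then $\log\ell_k$ grows geometrically, and $\prod_{j\le k}R_j^C=\ell_k^{o(1)}$. Let $h_L(x)$ be the mean first coordinate at the exit from $B(0,L)$. By (23),
$$\operatorname{Var}h_L(0)\le L^{2-\theta}. \tag{25}$$
We contradict this by showing that many disjoint regions each influence $h_L(0)$.

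Fix $x_*$ with $L/8\le|x_*|\le L/4$. Call level $k$ *calm* if $W_k\le\varepsilon_k^{1/2}$ on $B(x_*,R_k^4\ell_{k+1})$. This fails with probability at most $\varepsilon_k^{q/4}$.

*Descent through scales.* Suppose that $w(x)+tx_1$ is harmonic on $B(x_*,R_{k+1}^3\ell_{k+1})$, where $t\in\{0,1\}$. Put $o_k=\ell_k^{-1}\operatorname{osc}_{B(x_*,R_k^3\ell_k)}w$. At a calm level,
$$o_k\le R_k^C\big(o_{k+1}+t\varepsilon_k^{1/3}\big). \tag{26}$$
To see this, use level-$k$ units, subtract a constant from $w$, and set $w=0$ outside the larger ball. Then $|w|\lesssim Ko_{k+1}$. On the inner half of that ball, $w=Tw+td^{(1)}$, where $d^{(1)}$ is the first component of $d$. This bounds the Hölder seminorm of $w$, and hence gives $(1-p)w\lesssim\varepsilon^{1/2}(Ko_{k+1}+t)$ on the inner quarter. Now use $w=\lambda pGw+G(1-p)w$ with Lemma 1(a) and (c).

*Two events.* Let $r=L^{\theta/10}$, and let $h_r$ be the analog of $h_L$ in $B(x_*,r)$. Fix a large level $k_1$ and put $\rho=R_{k_1}^2\ell_{k_1}$. Below, constants $c>0$ may depend on $k_1$ and on the law of $P$, but not on $L$.

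Let $\mathcal E$ be the event that:

- all levels $k\ge k_1$ with $\ell_k\le r$ are calm, and $|h_r-x_1|\le r^{1-\theta/4}$;
- the annulus of scale $\rho$ around $x_*$ is good, so that it contains a directed circuit;
- in $B(x_*,3\rho)$, all positive weights are at least $c$, and $\operatorname{Var}(Ph(y)\mid\omega)\ge c(\operatorname{osc}_{\Theta_y}h)^2$ for all $y$ and $h$.

This event is determined by the marks in $B(x_*,r^2)$. For large $k_1$, small $c$ and large $L$, its probability is at least $1/2$.

Let $\mathcal E_L$ be the event that all levels with $r<\ell_k\le L$ are calm and that $|h_L-x_1|\le L^{1-\theta/4}$. By (23) and the choice of $q$, $\mathbb P(\mathcal E_L^c)\le CL^{-4}$.

On $\mathcal E_L$, iterating (26) with $t=1$ gives $\operatorname{osc}_{B(x_*,2r)}(h_L-x_1)\le r^{1-\theta/4}$. On $\mathcal E\cap\mathcal E_L$, iterating it with $t=0$ then gives
$$\operatorname{osc}_{B(x_*,4\rho)}(h_L-h_r)\le r^{-\theta/6}. \tag{27}$$
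On $\mathcal E$, (26) also gives $\operatorname{osc}_{B(x_*,4\rho)}(h_r-x_1)\le\rho$, provided $k_1$ is large.

The coordinate $x_1$ varies by at least $2\rho$ along the circuit. So some point $y$ of the circuit satisfies $c\le\operatorname{osc}_{\Theta_y}h_r\le C$. There are boundedly many candidates for $y$. We fix a deterministic one for which this holds, together with $\mathcal E$, with probability at least $c$.

*Reaching $y$.* Let $V(x)=|x-x_*|^{-\theta/10}$. At a calm level, Taylor's formula gives $T_kV>V$ for $R_k^2\ell_k<|x-x_*|\le R_{k+1}^2\ell_{k+1}$.

Run the chain that uses $T_k$ in this shell. Stop it on entering $B(x_*,\rho)$ or leaving $B(x_*,L/2)$. On $\mathcal E\cap\mathcal E_L$, optional stopping shows that the walk from $0$ enters the small ball with probability at least $cL^{-\theta/10}$.

Such a walk meets the circuit, and can then follow it to $y$ with probability at least $c$. Hence it hits $y$ before $\tau$ with probability at least $cL^{-\theta/10}$.

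*Resampling.* Replace $n_y$ by an independent copy, and mark the new quantities with a tilde. Then
$$\tilde h_L(0)-h_L(0)=\tilde G_L(0,y)\,(\tilde P-P)h_L(y).$$
Here $\tilde G_L(0,y)$ is the expected number of visits to $y$ before exit. It is at least the hitting probability of $y$, which does not depend on $n_y$.

By nondegeneracy, there is an event $\mathcal E'\subset\mathcal E$ of probability at least $c$ on which $y$ is as above and $(\tilde P-P)h_r(y)$ has a fixed sign and modulus at least $c$. It is determined by $\tilde n_y$ and the marks in $B(x_*,r^2)$. By (27) and the bound on $\mathbb P(\mathcal E_L^c)$,
$$\big|\mathbb E\big[(\tilde h_L(0)-h_L(0))1_{\mathcal E'}\big]\big|\ge cL^{-\theta/10}.$$
By Cauchy–Schwarz, the conditional expectation of $h_L(0)$ given the marks in $B(x_*,r^2)$ has variance at least $cL^{-\theta/5}$.

We can choose $cL^2/r^4$ disjoint balls of this kind. Their centered conditional expectations are orthogonal projections of $h_L(0)$ onto mutually orthogonal spaces. Thus $\operatorname{Var}h_L(0)\ge cL^{2-3\theta/5}$, contradicting (25). ∎

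*Proof of Theorem 2.* Lemma 7 provides the initial kernel for Proposition 2. Lemma 6 gives homogenization, together with (3) in alternative (I) and (23) in alternative (II). Lemma 8 excludes (II) when $P$ is nondegenerate. ∎

### 3. The exact barycentric walk

*Proof of Theorem 3.* Under $P^*$, the position $X^*(Y_n)$ is a martingale with bounded increments. This proves (4) for affine $U$. It remains to treat a traceless quadratic form $U$.

Call $x$ *sound* if its three weights are at least $t$ and its triangle contains $B(X^*(x),t)$. For small $t>0$, unsound sites are rare and finitely dependent. Counting paths shows that their $r_0$-connected clusters have diameters with exponential tails. Let $\bar P$ be the walk observed at its visits to sound sites.

*Step 1: any two forward orbits meet.* The nodes reachable from a given node, with their outgoing links, form a locally finite straight-line plane graph. Every angle of this graph is less than $\pi$. A shortest path between two points of a face has no reflex corner at which to bend, so every face is convex. In particular, every face lies in a half-plane.

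A disjoint forward orbit would be confined to one face. However, the walk visits sound sites infinitely often. For each unit vector $v$, the martingale $v\cdot X^*(Y_n)$ therefore does not converge. It has bounded increments, so it is unbounded in both directions. This is a contradiction.

*Step 2: approximate correctors.* At sound sites put
$$m=(\bar P-1)(U\circ X^*),$$
and put $m=0$ elsewhere. By the martingale property, $m(x)$ is the mean of $U$ evaluated at the displacement in one $\bar P$-step. It is thus a stationary field in $L^2$.

We claim that, for every $\delta>0$, there are stationary fields $\psi$ and $f$ on the sound sites such that
$$m=(\bar P-1)\psi+f,\qquad\psi\text{ bounded},\qquad\|f(0)\|_2\le\delta. \tag{28}$$
By duality, it suffices to show that $\mathbb E[\rho(0)m(0)]=0$ for each stationary $\rho\in L^2$ on the sound sites that satisfies $\rho\bar P=\rho$.

For such $\rho$ we have $\rho_+\bar P\ge\rho_+$. The two sides have the same expectation, so they are equal. Thus $\{\rho>0\}$ is closed under $\bar P$, and so is $\{\rho<0\}$. By Step 1, one of these sets is empty. By ergodicity, $\rho$ has a deterministic sign.

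The space of such $\rho$ therefore has dimension at most one. A quarter turn preserves this space and preserves expectations, so it fixes $\rho$. It changes the sign of $U$, and hence of $m$. This proves (28).

*Step 3: a maximum principle.* Suppose that $u=0$ outside $B(0,L)$ and $(1-P^*)u=f$ inside, where $f$ vanishes at unsound sites. We show that
$$\max|u|\le CL\Big(\sum_{B(0,L)}f^2\Big)^{1/2}. \tag{29}$$
Let $M=\max u>0$. For $|v|<M/(CL)$, the maximum of $u-v\cdot X^*$ over $B(0,L+r_0)$ is attained at some $x\in B(0,L)$. At this point the numbers
$$s_y=v\cdot(X^*(y)-X^*(x))-u(y)+u(x),\qquad y\in\Theta_x,$$
are nonnegative and satisfy $\sum_yP^*(x,y)s_y=f(x)$.

If $x$ is unsound, all the $s_y$ vanish, which determines $v$. If $x$ is sound, then $0\le s_y\le f(x)/t$, which confines $v$ to a set of diameter at most $f(x)/t^2$. Comparing areas gives $(M/L)^2\le C\sum f^2$. Applying the same argument to $-u$ proves (29).

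*Step 4: conclusion.* Let $h(x)$ be the expected value of $U\circ X^*-\psi$ at the first sound site visited from $x$, including time zero. Then $(P^*-1)h$ equals $f$ at sound sites and vanishes elsewhere.

The martingale property and the cluster bound give $\max_{B(0,2L)}|h-U|=o(L^2)$ in probability. By (29), the expectation of $\max_x|E_xh(Y_\tau)-h(x)|$ is at most $C\delta L^2$. Since $\delta$ is arbitrary, (4) follows. ∎

*Proof of Theorem 1.* Under (A1), (A2) and (B1), both $P^*$ and $P$ are admissible, and (B2) is nondegeneracy. Theorem 3 shows that $P^*$ homogenizes. Theorem 2 then gives both assertions. ∎
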